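# The Cost of Integrality in Symmetric Matrix Balancing with Bounded Row Sums and Random Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balancing a symmetric real matrix is a network flow problem, while balancing a symmetric integer matrix is a convex separable perfect $b$-matching problem. We determine the expected difference between the two optima in Wästlund's random model. In this model the marginal penalties of each cell form a Poisson process, and integer solutions have an even diagonal. For an $n\times n$ matrix with row sums in a fixed range $\{1,\dots,h\}$, the difference is $O(1/n)$. If the distribution of the row sums converges to $\nu$, the difference is $\kappa(\nu)/n+o(1/n)$, where $\kappa(\nu)$ is an explicit sum over odd cycles. For equal row sums $h$, this constant tends to $\pi^2/16$ as $h$ grows. The proof combines an exact formula for the difference with a switching argument.

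---

The study [9] of telecommunication demand forecasting shows that matrix balancing remains a network flow problem when the matrix must be symmetric, or when it must be integer. The two requirements together lead to $b$-matching. Its authors round a flow solution and let the diagonal absorb the errors. They leave open how the flow solution compares with the exact integer optimum on typical data.

We take up this comparison in a random model. Wästlund [11] found the expected value of its relaxation exactly, for all row sums. The integer problem is best understood when every row sum is one, where it is the minimum perfect matching problem with exponential costs. Its value tends to $\pi^2/12$ by the work of Aldous [1], and Wästlund [10] showed that the expected excess lies between $0$ and $(\log n)/n$. Mézard and Parisi [5] and Parisi and Ratiéville [7] used the nonrigorous replica method to predict a correction of order $1/n$. Lucibello *et al.* [4] related this correction to odd cycles.

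The convexity of the penalties matters only when some row sums exceed one. For that case we know of no earlier result or prediction for the correction. In this paper we obtain it for every bounded distribution of row sums. For unit row sums, our formula reduces to the predicted series.

We borrow the urn process and the recursion on row sums from [10, 11], and the treatment of the limiting tree from [8, 12]. The main new steps are an exact expression for the integrality gap in terms of blossoms (Proposition 2), and a proof that these blossoms become rare as the matching nears completion (Proposition 3).

## 1 The Random Balancing Problem

Let $b_1,\dots,b_n$ be positive integers whose sum $|b|$ is even. We consider the problem

**[RB]:**
$$\begin{aligned}\text{minimize}\quad&\sum_{i\le j}f_{ij}(x_{ij})\\ \text{subject to:}\quad&\sum_jx_{ij}=b_i,\qquad x_{ij}=x_{ji}\in\mathbb Z_+,\qquad x_{ii}\text{ even}.\end{aligned}$$

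For $i<j$, the penalty $f_{ij}(x)$ is the sum of the first $x$ points of a Poisson process of rate 1. It is convex and has mean $x(x+1)/2$. The diagonal penalty $f_{ii}(2x)$ is the sum of the first $x$ points of a process of rate $\frac12$. All of these processes are independent.

Write $\mathrm{IP}(b)$ for the optimal value. Let $\mathrm{LP}(b)$ be the optimum over real symmetric matrices, with the penalties interpolated linearly. By the averaging argument of [9], this is the value of a network flow problem.

Let $\Pi_1,\dots,\Pi_n$ be independent Poisson counting processes of rate 1. The *urn started at $b$* has state $b(x)_i=(b_i-\Pi_i(x))^+$ at time $x$. Put $\mathrm{rk}(x)=|b|-|b(x)|$ and
$$S(b)=E\ \mathrm{area}\{(x,y):0\le x\le y,\ \mathrm{rk}(x)+\mathrm{rk}(y)<|b|\}.$$
Wästlund [11] proved that $E\,\mathrm{LP}(b)=S(b)$. We use this fact only to interpret our results.

Now let $\nu$ be a distribution on $\{1,\dots,h\}$. With $\Pi(t)$ a Poisson variable of mean $t$, define
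$$\Lambda(t)=\sum_j\nu_jE(j-\Pi(t))^+,\qquad \lambda(t)=-\Lambda'(t)=\sum_j\nu_jP(\Pi(t)<j).$$
Let $\rho$ be the increasing bijection from $\mathbb R$ to $(0,\infty)$ that satisfies
$$\rho'(z)=\lambda(\rho(-z)),\qquad \Lambda(\rho(z))+\Lambda(\rho(-z))=\Lambda(0).$$
To construct it, define $t^*$ by $\Lambda(t)+\Lambda(t^*)=\Lambda(0)$, and solve $\rho'=\lambda(\rho^*)$ with $\rho(0)=\rho(0)^*$. Finally, put
$$q(y,\tau)=e^{-\rho(y+\tau)}\sum_j\nu_j\frac{\rho(y-\tau)^{j-1}}{(j-1)!},$$
$$I_p=\int_0^\infty\!\int_{\mathbb R^p}\prod_{i=1}^p\Big(q(y_i,\tau)\,\mathbf 1\{y_i+y_{i+1}\ge0\}\Big)\,dy\,d\tau,\qquad \kappa(\nu)=\sum_{p\text{ odd}}\frac{I_p}{p},$$
where $y_{p+1}=y_1$.

**Theorem 1** *Fix $h$, and consider row sums $b\in\{1,\dots,h\}^n$ with $|b|$ even.*

1. *There is a constant $C_h$ such that $0\le E\,\mathrm{IP}(b)-S(b)\le C_h/n$.*
2. *If $n\to\infty$ and the empirical distribution of the row sums converges to $\nu$, then $\kappa(\nu)$ is finite and*
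$$E\,\mathrm{IP}(b)=S(b)+\frac{\kappa(\nu)}n+o\Big(\frac1n\Big).$$

**Theorem 2** *Let $\kappa_h$ be the value of $\kappa$ when every row sum equals $h$. Then $\kappa_h\to\pi^2/16$ as $h\to\infty$.*

For $h=1$ we have $\rho(z)=\log(1+e^z)$, and $\kappa$ is the odd-cycle series of [7], rescaled from $2N$ points to $n$ points.

## 2 Raising the Price

Multiply all costs by $n$, and regard each Poisson point as an edge. This gives a multigraph $G$ whose edge costs $c_e$ have intensity $1/n$ on each pair of vertices. The loops at each vertex have intensity $1/(2n)$. Almost surely, the costs are linearly independent over the rationals.

From now on, $b$ may have zero entries. The positive constants $C$ and $c$ depend only on $h$ and may change from line to line. We may assume that $n$ is large.

A *$b$-matching* is a set of edges with degree at most $b_v$ at each vertex $v$. The unused capacity $r_v$ is the *residual* of $v$, and $v$ is *open* if $r_v>0$. We write $N$ for the number of open vertices and $d=\sum_vr_v$ for the *deficiency*. Let $V_k(b)$ be the least cost of a $b$-matching with $k$ edges, so that $\mathrm{IP}(b)=V_{|b|/2}(b)/n$.

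Suppose that each unit of deficiency is charged $\theta$, and think of $\theta$ as time. Equivalently, give each edge the weight $c_e-2\theta$. Let $M$ be the $b$-matching of least weight, and let $W(b)$ be its weight. Except when describing a transition, we ignore the finitely many times at which an optimum is not unique.

### 2.1 Trails

The symmetric difference of two edge sets splits into edge-disjoint alternating trails. Some are closed and change no degree. Switching any other one changes the degree vector by $s+t$, where its *ends* $s,t$ are signed unit vectors $\pm e_v$. The splitting can be chosen so that no two ends cancel. Switching some of the trails between two $b$-matchings therefore gives another $b$-matching.

It follows in the usual way that $V_k$ is convex in $k$. Put $\theta_k=(V_k-V_{k-1})/2$ and $\theta_0=0$. During *stage $k$*, the interval $(\theta_{k-1},\theta_k)$, the optimum has $k-1$ edges and deficiency $d_k=|b|-2k+2$. At time $\theta_k$ it is augmented along one trail $A_k$ with two positive ends.

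The *price* of an edge set is its weight minus $W(b)$. The price of a trail is that of the set obtained by switching it in $M$. Let $g(s,t)$ be the least price of a set with degree vector $\deg M+s+t$. Closed alternating trails have positive price, so a finite $g(s,t)$ is attained by a unique trail. When $s=-t$, this trail is a single vertex.

The next lemma is a form of the exchange property of degree sequences [6].

**Lemma 1** *If the trails $P$ and $P'$ attaining $g(s,t)$ and $g(s',t')$ share a vertex, then*
$$\min\{g(s,s')+g(t,t'),\ g(s,t')+g(t,s')\}\le g(s,t)+g(s',t').$$

(Proof.) If the trails share no edge, cut both at the common vertex and rejoin the pieces crosswise. If they have an end in common, the claim is trivial.

Otherwise, the difference from $M\triangle P$ to $M\triangle P'$ contains a trail with end $-s$. Switch it in both sets, which preserves their total price. If its other end is $s'$ or $t'$, the new sets prove the claim.

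If its other end is $-t$, one new set has the degrees of $M$, and hence nonnegative price. The other differs from $M$ by closed trails and by edge-disjoint trails that pair off $s,t,s',t'$. Here a cancelling pair of ends counts as a one-vertex trail. The pairing $\{s,t\},\{s',t'\}$ would force these trails to be $P$ and $P'$, which share an edge. Thus one of the other pairings occurs. ∎

For $b_w>0$, put
$$p_w=W(b-e_w)-W(b)\in[0,2\theta),\qquad X_w=\theta-p_w.$$
Then $p_w$ is the minimum of $g(-e_w,t)$ over *admissible* ends $t$, meaning negative ends and positive ends at open vertices. Let $P_w$ be the minimizing trail.

If the other end of $P_w$ is positive, we call $w$ *outer*, and we call the vertex at that end its *root* $o(w)$. An open vertex is outer and is its own root. For outer $w$, the trail $P_w$ contains no other open vertex, since stopping there would be cheaper. A vertex with $b_w=0$ is never outer, and we give it $X_w=-\theta$. Let $O$ be the set of outer vertices.

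The optimum for $b-e_w$ has $|M|$ edges if $w$ is outer, and $|M|-1$ edges otherwise. Hence $w$ is outer in stage $k$ exactly during $(\theta_{k-1}(b-e_w),\theta_k(b))$. Moreover, $\theta+X_w$ starts at zero and has derivative $2\cdot\mathbf 1\{w\in O\}$. Evaluating it at $\theta_k$ gives
$$\sum_{w:\,b_w>0}\big(V_k(b)-V_{k-1}(b-e_w)\big)=2\int_0^{\theta_k}|O|\,d\theta.\tag{1}$$

### 2.2 Live vertices

An open vertex $a$ is *live* if $W(b+e_a)<W(b)$, and *fresh* otherwise. A live vertex has $r_a=1$ and $g(e_a,e_a)=W(b+e_a)-W(b)<0$. The trail attaining this value is the *circuit* of $a$. It plays the part of a blossom with an exposed base in Edmonds' algorithm [2].

The difference $W(b+e_a)-W(b)$ is continuous and nonincreasing in $\theta$. A vertex thus becomes live at most once, at its *birth*, and stays live until it is saturated. By the independence of the costs, births and augmentations occur at distinct times.

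Call outer vertices $u$ and $w$ *independent* if $P_u$ and $P_w$ are vertex-disjoint and $M\triangle P_u\triangle P_w$ is optimal for $b-e_u-e_w$.

**Lemma 2** *Let $a$ be live, and let its circuit $Q$ have $|Q|$ edges. Let $w$ be outer with $o(w)\ne a$.*

*(a) Every vertex of $Q$ is outer with root $a$, and $P_w$ does not meet $Q$. The circuit of $a$ does not change while $a$ is live.*

*(b) At least $|Q|/(3h)$ vertices $u$ of $Q$ have $X_u\ge0$. Every edge of $Q$ costs less than $2\theta$.*

*(c) Every vertex of $Q$ is independent of $w$.*

*(d) Let $e=aa'$ be an end edge of $Q$. In $G-e$, we have $P_{a'}=Q-e$, and $a'$ is independent of $w$.*

(Proof.) By Lemma 1, if the trail attaining $g(s,t)$ meets $Q$, then
$$g(s,e_a)+g(t,e_a)<g(s,t).\tag{2}$$
We also have $g(-e_v,e_a)\ge p_v$, and $g(t,e_a)\ge0$ for each admissible $t\ne e_a$.

(a) These inequalities show that $P_v$ meets $Q$ only if $v$ has root $a$. They also show that an augmenting trail with no end at $a$ misses $Q$. Hence $Q$ survives such an augmentation with the same price.

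(b) Take an edge $uu'$ of $Q\cap M$. Follow $Q$ to $a$ from $u$, and also from $u'$, in each case starting with this edge. The two prices sum to $g(e_a,e_a)+2\theta-c_{uu'}<2\theta$, so $X_u+X_{u'}>0$. There are $(|Q|-1)/2$ such edges, at most $h$ at each vertex, and $X_a=\theta$. This proves the first claim.

Edges of $M$ cost less than $2\theta$. Deleting any other edge from $Q$ leaves two trails of nonnegative price, so that edge also has negative weight.

(c) Let $u$ lie on $Q$. By (2), $g(-e_u,-e_w)>p_u+p_w$. If $P_u$ met $P_w$, Lemma 1 would contradict either this inequality or the uniqueness of $P_u$ and $P_w$. Thus switching both trails has price $p_u+p_w$. A cheaper solution would have to release $u$ and $w$ by one trail, and we have just excluded this.

(d) Adding $e$ to an admissible trail from $a'$ in $G-e$ gives a set of price at least $g(e_a,e_a)$. So $Q-e$ is the cheapest such trail. Adding $e$ to a trail with ends $-e_{a'},-e_w$ gives a set of price at least $p_w$. Such a trail is therefore dearer than $Q-e$ and $P_w$ together. These two trails are disjoint by (a). ∎

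### 2.3 Inserting an edge

We sum over oriented edges $(e,u,w)$, giving each loop two orientations. Mecke's formula [3] states that, for nonnegative $\varphi$,
$$E\sum_{(e,u,w)}\varphi(G-e,u,w,c_e)=\frac1n\sum_{u,w}\int_0^\infty E\,\varphi(G,u,w,t)\,dt.\tag{3}$$

Call $(u,w)$ *joinable* at a time $\theta$ in stage $k$ if the optimum for $b-e_u-e_w$ has $k-1$ edges and
$$t=2\theta+W(b)-W(b-e_u-e_w)>0.$$
For independent vertices, $t=X_u+X_w$. Inserting an edge $uw$ of cost $t$ produces a graph in which $\theta_k=\theta$ and $A_k$ adds the new edge. Conversely, deleting an edge added by $A_k$ leaves a joinable pair at time $\theta_k$. Since $dt=2\,d\theta$, formula (3) gives
$$\frac2nE\int_{\text{stage }k}\sum_{(u,w)\text{ joinable}}\varphi(G,u,w,\theta)\,d\theta=E\sum_{(e,u,w)\text{ added by }A_k}\varphi(G-e,u,w,\theta_k).\tag{4}$$

We need a second kind of insertion. An *offer* from an outer vertex $w$ to an open vertex $z$ is the insertion of an edge $zw$ of cost $\theta+X_w$. The *history* records $M$ and the set of live vertices at all earlier times.

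**Lemma 3** *An offer at time $\theta$ leaves the history unchanged. Unless $z=o(w)$ and $r_z=1$, it produces an augmentation at $\theta$ with ends at $z$ and $o(w)$. If $z=o(w)$ is fresh and $r_z=1$, it produces the birth of $z$.*

*Each augmentation or birth arises from exactly one offer for each of its fresh ends, where a birth has two ends. No augmentation arises from more than two offers.*

(Proof.) Let $e$ be the inserted edge. At any time $\theta'<\theta$, a $(b+e_z)$-matching containing $e$ has weight at least $c_e-2\theta'+W(b-e_w)>W(b)$. Circuits of other vertices avoid $z$ by Lemma 2(a). Thus the history is unchanged. At time $\theta$ the trail $e+P_w$ reaches price zero, which gives the stated event.

Conversely, let $T$ be the zero-price trail of an event, and let $e=zw$ be its edge at a fresh end $z$. Since $z$ is fresh, adding $e$ to any admissible trail from $w$ in $G-e$ gives a nonnegative price. Hence $P_w=T-e$ in $G-e$, and $e$ is an offer.

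The trail $T$ has no fresh vertex in its interior. Cutting there would give two trails of nonnegative price, and so two of price zero, contrary to the independence of the costs. Thus there are no other offers to fresh vertices. Finally, if an offer to a live vertex $z$ produces an augmentation, then $P_w$ avoids $z$, so $e$ is the only edge of $T$ at $z$. ∎

For each outer $w$, at least $\max(N-1,1)\ge d/(2h)$ choices of $z$ produce an augmentation. If $\varphi\ge0$ depends only on the time and the history, Lemma 3 and (3) therefore give
$$\frac1nE\int_{\text{stage }k}|O|\,\varphi\,d\theta\le E\,\frac{\varphi(\theta_k)}{\max(N-1,1)}\le\frac{2h}{d_k}E\,\varphi(\theta_k),\tag{5}$$
where $N$ refers to stage $k$. The left side of (5) also bounds the expected sum of $\varphi$ over the births in that stage.

### 2.4 An exact formula

Define the *state* $\sigma$ by $\sigma_v=r_v$ for fresh $v$, and $\sigma_v=0$ otherwise. Let $\sigma_k$ be the state just after time $\theta_k$. For outer $w$, put $\sigma^w=(\sigma-e_{o(w)})^+$. For a function $\Psi$ on states, put
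$$\Delta_z\Psi(\sigma)=\Psi(\sigma)-\Psi((\sigma-e_z)^+),\qquad \mathcal L\Psi=\sum_z\Delta_z\Psi.$$
Thus $-\mathcal L$ is the generator of the urn.

**Proposition 1** *For every $\Psi$,*
$$\Psi(b)-E\,\Psi(\sigma_k)=\frac1nE\int_0^{\theta_k}\sum_{w\in O}\big(\mathcal L\Psi(\sigma)+\mathcal L\Psi(\sigma^w)\big)\,d\theta.$$

(Proof.) An event with ends at $z$ and $z'$ takes $\sigma$ to $(\sigma-e_z-e_{z'})^+$. Charge
$$\tfrac12\big[\Delta_z\Psi(\sigma)+\Delta_z\Psi((\sigma-e_{z'})^+)\big]$$
to the end $z$, and the symmetric quantity to $z'$. The two charges add up to the decrease of $\Psi$, and a live end is charged nothing. By Lemma 3, the total decrease is a sum over offers. Now apply (3), with cost $\theta+X_w$ and Jacobian 2. ∎

Put $m=|b|-2k$, and define
$$\omega_w=\mathbf 1\{|\sigma|\le m\}+\mathbf 1\{|\sigma^w|\le m\},\qquad \varepsilon(b,k)=\frac1nE\int_0^{\theta_k}\sum_{w\in O}\omega_w\,d\theta.$$
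We set $\varepsilon(b,k)=0$ for $k\le0$.

**Proposition 2** *If $|b|$ is even, then*
$$E\,\mathrm{IP}(b)-S(b)=E\int_0^\infty\varepsilon\big(b(x),\,|b|/2-\mathrm{rk}(x)\big)\,dx.$$

(Proof.) Let $\Psi_m(\sigma)$ be the expected time that the urn started at $\sigma$ needs to reach a total of at most $m$. Then $\mathcal L\Psi_m=\mathbf 1\{|\sigma|>m\}$ and $\Psi_m(\sigma_k)=0$. By (1) and Proposition 1,
$$\frac1n\sum_{w:\,b_w>0}E\big(V_k(b)-V_{k-1}(b-e_w)\big)=\Psi_m(b)+\varepsilon(b,k).$$
Run the urn, and lower $k$ by one at each step until it reaches zero. The left side is the rate at which $EV_k(b)/n$ decreases. Hence $E\,\mathrm{IP}(b)$ is the expected time integral of the right side.

At time $x$, the term $\Psi_m$ is the conditional expected length of $\{y\ge x:\mathrm{rk}(x)+\mathrm{rk}(y)<|b|\}$. It therefore contributes $S(b)$. ∎

Let $B^w$ count the live vertices other than $o(w)$. Since $|\sigma^w|=d-1-B^w$, in stage $i$ we have
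$$\omega_w>0\iff B^w\ge2(k-i)+1.\tag{6}$$

## 3 Blossoms Do Not Linger

We now show that $\varepsilon(b,k)$ is much smaller than $1/d_k$ when $d_k$ is much smaller than $n$.

Call $(b,k)$ *regular* if $b$ has at most $d_k$ zero entries. For $k\ge1$, the number $n'$ of positive entries is then at least $\max(n-d_k,d_k/h)\ge n/(h+1)$. Put $L(d)=\log(3hn/d)$.

### 3.1 Three preliminary bounds

Let $Z_k$ be the number of births in the first $k$ stages.

**Lemma 4** $EZ_k^2\le C\,L(d_k)^2$.

(Proof.) By (5), $EZ_k\le\sum_{i\le k}2h/d_i\le CL(d_k)$. Now let $\varphi$ be one plus twice the number of earlier births. This gives $EZ_k^2\le(2EZ_k+1)\sum_{i\le k}2h/d_i$. ∎

**Lemma 5** *There is an $s>0$, depending only on $h$, such that for every $\delta>0$ and every regular $(b,k)$ with $k\ge1$,*
$$Ee^{s\theta_k}\le C_{h,\delta}\,e^{s(1+\delta)L(d_k)}.$$

(Proof.) Let $\alpha(d)$ be the largest value of $Ee^{s\theta_k}$ over regular pairs with $d_k=d$. We take $\alpha(d)=1$ for $d>hn$. The pair $(b-e_w,k-1)$ is regular, with deficiency $d+1$. We know exactly when $w$ is outer in stage $k$, so (5) with $\varphi=se^{s\theta}$ gives
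$$Ee^{s\theta_k}\le\alpha(d+1)+\frac{sn}{n'}\,E\frac{e^{s\theta_k}}{\max(N-1,1)}.\tag{7}$$
For $s\le s_0=1/(4h(h+1))$, this yields
$$\alpha(d)\le\alpha(d+1)\big/\big(1-\tfrac1{2d}\big),\tag{8}$$
and hence $\alpha(d)\le C\sqrt n$. To justify finiteness, first truncate $\varphi$ at a constant, and then let the constant grow. Now fix $s=s_0/2$.

Suppose that $\log^2n\le d\le\gamma n$, where $\gamma$ is small in terms of $\delta$ and $h$. We claim that $N-1\ge(1-\delta)d$, except with probability $2e^{-c_\delta d}$.

Call a state *bad* if its total is at most $d$ and its *excess* $\sum_v(\sigma_v-1)^+$ is greater than $\delta d/2$. If the claimed inequality fails, then $\sigma_k$ is bad. Let $\Psi(\sigma)$ be the probability that the urn started at $\sigma$ visits a bad state. Since $\mathcal L\Psi\ge0$, Proposition 1 gives $P(\sigma_k\text{ is bad})\le\Psi(b)$.

Choose $x$ with $E|b(x)|=2d$. Then $x\ge\log(n/4d)$, and a comparison of Poisson probabilities shows that the expected excess of $b(x)$ is at most $Cd/x$. The total and the excess are sums of independent bounded variables, and both decrease with time. Bernstein's inequality thus gives $\Psi(b)\le2e^{-c_\delta d}$, as claimed.

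By Cauchy–Schwarz and the bound for $s_0$, the exceptional event contributes at most $1/n$ to (7). So, in this range of $d$,
$$\alpha(d)\le\Big(\alpha(d+1)+\frac1n\Big)\Big/\Big(1-\frac{s}{(1-\delta)^2d}\Big).$$
Use (8) for the other values of $d$. Those above $\gamma n$ cost a constant factor. Those below $\log^2n$ cost a factor $C\log n$, and arise only when $L(d_k)\ge\frac12\log n$. Multiplying the inequalities and decreasing $\delta$ proves the lemma. ∎

To *shift $v$ by $t$* is to add $t$ to the cost of every edge at $v$, and $2t$ to the cost of every loop at $v$. The shifted graph is distributed as $G$, conditioned on an event of probability $e^{-t}$. Its law therefore has density at most $e^t$ with respect to that of $G$.

For $b_v>0$, let $t_v$ be the infimum of the shifts that make $v$ open. Note that $t_v\le p_v$.

**Lemma 6** *At any fixed time $\theta$, and for all $t,x,D\ge0$,*
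$$\sum_{v:\,b_v>0}P(t_v<t,\ d\le D)\le e^t(D+2h),$$
$$\sum_{v:\,b_v>0}P(X_v<-x,\ d\le D)\le e^{\theta-x}(D+2h+1).$$

(Proof.) If $t_v<t$, then $v$ is open after a shift by $t$. Every trail between the old and new optima has an end at $v$, so the deficiency grows by at most $2h$. There are never more open vertices than the deficiency. This proves the first bound.

Suppose that $X_v<-x$. Then $v$ is saturated, and we may take an edge $e=vw$ of $M$. Let $X'_w$ refer to the graph $G-e$ with row sums $b-e_v$, whose optimum has deficiency at most $d+1$. Since $M-e$ is optimal in $G-e$ for $b-e_v-e_w$, we have $X_v\ge c_e-X'_w$. By (3), the probability for this $v$ is at most
$$\frac1n\sum_w\int_0^\infty P(X'_w>x+t,\ d'\le D+1)\,dt.$$
The first bound, applied to $b-e_v$, completes the proof. ∎

### 3.2 The switching argument

Define
$$J_i=\frac1nE\int_{\text{stage }i}\sum_{w\in O}B^w\,d\theta.$$
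The integrand counts pairs $(a,w)$ in which $a$ is live and $w$ is outer with a different root.

**Proposition 3** *If $2\le D\le hn$ and $b$ has at most $D$ zero entries, then*
$$J:=\sum_{i:\,D\le d_i\le2D}J_i\le C(D/n)^c.$$

(Proof.) Put $L=L(D)$, $K=L/20$ and $\Theta=L+K/2$. Let $Z$ count the births up to the end of the stages in question. Then $EZ^2\le CL^2$, and there are at most $nZ$ pairs at any of these times. For a live vertex $a$ with circuit $Q$, let $e=aa'$ be the cheaper end edge of $Q$. Let $y(a)$ be $\theta$ minus the price of $Q-e$.

*Discarding atypical pairs.* Each of the following four classes contributes at most $Ce^{-cL}$ to $J$.

- Pairs with $\theta>\Theta$. This follows from Cauchy–Schwarz and Lemma 5 with $\delta=1/80$.
- Pairs with $\theta\le5K$. Since $t_v<2\theta$ whenever $b_v>0$, Lemma 6 gives $P(d\le2D)\le Ce^{-L/2}$ at these times. We again apply Cauchy–Schwarz.
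- Pairs with $\theta\le\Theta$ and either $t_w<\theta-K$ or $X_w\le-K$. By Lemma 6, the expected fraction of such vertices $w$, on the event $d\le2D$, is at most $Ce^{-K/2}$. Cauchy–Schwarz applies once more.
- Pairs with $\theta\le\Theta$ and $y(a)<-K$. By Lemma 2, we have $c_e<2\theta$, and in $G-e$ the vertex $a'$ has root $a$ and $X_{a'}=y(a)$. By (3) and Lemma 6, the expected number of such vertices $a$ at a given time is at most $C\Theta e^{-K/2}$.

*Making costs positive.* Take a remaining pair, and shift $w$ by $2K$. Before the shift, $w$ is saturated, and a $b$-matching with residual $j$ at $w$ has price at least $j(\theta-K)$. After the shift its price is at least $j(\theta-3K)$, so $M$ remains optimal. The price of $P_w$ becomes
$$p_w-2K<\theta-K<2(\theta-3K),$$
so $P_w$ also remains optimal. The prices of circuits do not change, and now $X_w>K$. Consequently,
$$J\le Ce^{-cL}+e^{2K}J',$$
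where $J'$ counts only pairs with $\theta\le\Theta$, $y(a)\ge-K$ and $X_w>K$. We split $J'$ according to whether $|Q|$ exceeds $\ell=\lceil e^{L/2}\rceil$.

*Long circuits.* By Lemma 2(b) and (c), at least $\ell/(3h)$ vertices $u$ of $Q$ are joinable to $w$. Each such $u$ determines $a$ as its root. Inserting the edge $uw$ produces the augmenting trail $P_u+uw+P_w$, which saturates $a$.

The inserted edge can be recovered from the new graph and $a$. Any trail through $uw$ with both ends at $a$ has price at least $c_{uw}-2\theta+p_u+p_w=0$. So $Q$ is still the circuit of $a$ just before the augmentation. Among the bridges of the augmenting trail that separate its two ends, $uw$ is the only one that starts on $Q$ and has no vertex of $Q$ beyond it.

Each live vertex is saturated only once. By (4), the long circuits therefore contribute at most $3hEZ/\ell\le CL/\ell$ to $J'$.

*Short circuits.* Delete the edge $e=aa'$. By Lemma 2(d), this leaves an independent pair $(a',w)$ in which $P_{a'}$ has fewer than $\ell$ edges and $X_{a'}+X_w>0$. The vertex $a$ is the root of $a'$, and $c_e<2\Theta$. By (3), the expected number of original pairs is at most $2\Theta/n$ times the expected number of pairs of this new kind.

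Now join $a'$ to $w$. The inserted edge is a bridge separating the two ends of the augmenting trail, with fewer than $\ell$ edges on the side of $a'$. Each augmenting trail has at most $2\ell$ such oriented edges, and there are at most $D$ stages. By (4), the short circuits contribute at most $2\Theta\ell D/n$.

Thus $J'\le CLe^{-L/2}$. Since $e^{2K}=e^{L/10}$, the proposition follows. ∎

**Proposition 4** *For regular $(b,k)$ with $k\ge1$,*
$$\varepsilon(b,k)\le\frac C{d_k}\Big(\frac{d_k}n\Big)^c.$$

(Proof.) Put $d=d_k$ and $\eta=(d/n)^c$, where $c<1$ is an exponent valid in Proposition 3. Use (6), and group the stages into the ranges $2^jd\le d_i\le2^{j+1}d$. We obtain
$$\varepsilon(b,k)\le2\sum_{i\le k}\frac{J_i}{d_i-d+1}\le C\eta.$$
This suffices when $d\le\eta^{-1/2}$.

For larger $d$, let $\mathcal E$ be the event that some vertex is live just before $\theta_k$. An augmentation saturates at most two live vertices. So if $2(k-i)+1$ vertices are live in stage $i$, then $\mathcal E$ occurs. This happens for at most $Z_k$ values of $i$. By (5) and (6),
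$$\varepsilon(b,k)\le\frac{4h}dE[Z_k\mathbf 1_{\mathcal E}]\le\frac{CL(d)}d\,P(\mathcal E)^{1/2}.\tag{9}$$
It remains to show that $P(\mathcal E)\le C\sqrt\eta$. We may assume that $\eta<1/16$.

Let $B_i$ be the number of live vertices just after $\theta_i$, with $B_i=0$ for $i\le0$. We claim that $EB_i\le2d_iJ_i$. Take such a live vertex $a$, and delete an end edge $e=zw$ of $A_i$, where $z$ is the end. The vertex $a$ stays live, because its circuit avoids $z$.

In $G-e$, either $w$ has root $z$, or $P_w$ is feasible for $b-e_z-e_w$ and hence equals $A_i-e$. In both cases $w$ is outer with a root other than $a$. There are at most $d_i$ choices of $z$, so the claim follows from (4).

Put $j=\lceil d\sqrt\eta\rceil\le d/2$. For $k-j\le i<k$, the bound (5) on births gives $P(\mathcal E)\le EB_i+2hj/d$. Averaging over these $i$ and applying Proposition 3, we get
$$P(\mathcal E)\le Cd\eta/j+2hj/d\le C\sqrt\eta.\qquad∎$$

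## 4 Adding Things Up

It remains to evaluate $\varepsilon$ when the deficiency is proportional to $n$. In this range the problem is local.

### 4.1 The local limit

Fix $\theta>0$, and put $x=\rho(-\theta)$. Let $\nu_x$ be the law of $(j-\Pi(x))^+$, where $j$ has law $\nu$. For odd $p$, define
$$\beta_p(\theta)=\int_0^\infty\!\int_{y_2,\dots,y_p\le y_1}\prod_{i=1}^p\Big(q(y_i,\tau)\,\mathbf 1\{y_i+y_{i+1}\ge0\}\Big)\,dy_2\cdots dy_p\,d\tau,$$
where $y_1=\theta-\tau$. Put $\beta=\sum_{p\text{ odd}}\beta_p$. By cyclic symmetry, $\int_0^\infty\beta_p(\theta)\,d\theta=I_p/p$.

**Proposition 5** *Consider regular pairs $(b,k)$ for which the empirical law of $b$ tends to $\nu_x$ and $(|b|-2k)/n\to\Lambda(\rho(\theta))$. Then*
$$n\,\varepsilon(b,k)\to\frac{\beta(\theta)}{\lambda(\rho(\theta))}.$$

(Proof.) *The limiting tree.* This step follows [8, 12]. At a fixed time $\vartheta$, only edges of cost less than $2\vartheta$ matter. They form a graph that converges locally to a Poisson branching tree, whose capacities are independent with law $\nu_x$.

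The *points* of a vertex in this tree are the numbers $c_e-X_w$, where $w$ is a child and $X_w$ is computed in the subtree of $w$. For capacity $j\ge1$, the value $X$ of the vertex is the minimum of $\vartheta$ and its $j$th smallest point. For $j=0$, it is $-\vartheta$.

This recursion reverses order. Cutting the tree at increasing depths, and using the extreme boundary values, gives limiting bounds $X_-\le X_+$. Put $\rho_\pm(z)=x+E(z+X_\pm)^+$ for $|z|\le\vartheta$. Since the points form a Poisson process,
$$P(X_\pm>z)=\lambda(\rho_\mp(z)),\qquad \rho_\pm'(z)=\lambda(\rho_\mp(-z))\qquad(|z|<\vartheta).$$
Hence $\Lambda(\rho_+(z))+\Lambda(\rho_-(-z))$ is constant. Comparing $z=\vartheta$ with $z=-\vartheta$ gives $\rho_+(\vartheta)=\rho_-(\vartheta)$, and so $X_+=X_-$ almost surely.

Write $\rho_\vartheta$ for the common function. When $\vartheta=\theta$, the function $\rho$ defines a fixed point of the recursion, so $\rho_\theta=\rho$ on $[-\theta,\theta]$.

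The restriction of $M$ to a neighborhood is optimal for suitably reduced capacities on its boundary. We have just shown that the boundary loses its influence. Applying this to one and to two random vertices shows that, in probability,
$$d/n\to\Lambda(\rho_\vartheta(\vartheta)),\qquad N/n\to\lambda(\rho_\vartheta(\vartheta)).$$
The value $X$ is 1-Lipschitz in $\vartheta$, and equals $\vartheta$ with positive probability. Thus $\rho_\vartheta(\vartheta)$ is continuous and strictly increasing. In particular, $\theta_k\to\theta$ in probability.

*Short circuits.* With probability tending to one, every bounded neighborhood contains at most one cycle. A circuit of bounded length is then an odd cycle $v_1,\dots,v_p$ with $v_1=a$. In the limit, independent trees are attached to its vertices.

Write the edge costs of the cycle as $y_i+y_{i+1}$. Cycles with a marked vertex have limiting intensity $\frac12$ in the costs, and this includes $p=1$. The substitution has Jacobian 2, so their intensity is $dy$.

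Let $v_i$ have capacity $j_i\ge1$. Let $z_i^-\le z_i^+$ be its $(j_i-1)$st and $j_i$th points, truncated above at $\theta$, with $z_i^-=-\infty$ if $j_i=1$. Up to a constant, the objective of a solution that uses $\delta_i$ cycle edges at $v_i$ is
$$\sum_{\delta_i=0}(z_i^+-y_i)+\sum_{\delta_i=2}(y_i-z_i^-).$$
Because $p$ is odd, at least one term is present. Each single term can occur alone.

The vertex $a$ is live with this circuit exactly when $z_1^+=\theta$, the number $\tau=\theta-y_1$ is positive, and every other single term exceeds $\tau$. Apart from ties, this says that $y_i\le y_1$ for all $i$, and that each $v_i$ has exactly $j_i-1$ points below $y_i-\tau$ and none in $(y_i-\tau,y_i+\tau)$.

Since $y_i+y_{i+1}\ge0$, these intervals lie in $[-\theta,\theta]$. The number of points below $z$ is Poisson with mean $\rho(z)-x$, and $j_i$ has law $\nu_x$. Hence the probability at $v_i$ is $q(y_i,\tau)$.

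Ties have measure zero, and the number of cycles of a given length has bounded second moment. So the expected number of circuits of length $p$ at time $\theta$ tends to $\beta_p(\theta)$. The same argument applies at nearby times $\vartheta$, with a limit that is continuous in $\vartheta$.

*Long circuits.* By (4), the augmenting trails up to time $\theta+1$ have expected total length $O(n)$. An offer that produces a birth can instead be made to at least $d/(2h)$ other vertices. It then produces an augmenting trail of the same length. Since $d$ is of order $n$, the expected number of births before $\min(\theta_k,\theta+1)$ with circuits longer than $\ell$ is $O(1/\ell)$. By Lemma 2(a), these circuits keep their length.

Now choose $\vartheta_-<\theta<\vartheta_+$ so close to $\theta$ that, with probability tending to one, both lie within $\delta n$ stages of $\theta_k$. By (5), those stages have $O(\delta)$ expected births. Up to these births, $B_k$ is at most the number of live vertices at $\vartheta_-$, and at least the number at $\vartheta_+$. Lemma 4 gives uniform integrability. Letting $n\to\infty$, then $\delta\to0$, and then $\ell\to\infty$, we obtain $EB_k\to\beta(\theta)$.

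*From $B_k$ to $\varepsilon$.* Apply Proposition 1 to the function $(m-|\sigma|)^+$, whose value at $\sigma_k$ is $B_k$. If $U$ is the number of fresh vertices, we get
$$EB_k=\frac1nE\int_0^{\theta_k}\sum_{w\in O}\omega'_w\,d\theta,\qquad (U-1)\,\omega_w\le\omega'_w\le U\omega_w.$$
By (6), only the last $Z_k$ stages contribute. In those stages $U/n\to\lambda(\rho(\theta))$ in probability. By (5) and Lemma 4, as in (9), the times at which $U/n$ deviates from this limit by a fixed amount contribute $o(1/n)$ to $\varepsilon$, and hence $o(1)$ to $EB_k$. Thus
$$EB_k=\lambda(\rho(\theta))\,n\,\varepsilon(b,k)+o(1).\qquad∎$$

### 4.2 Proof of Theorem 1

(Proof.) We use Proposition 2, whose integrand is nonnegative. After $j$ steps of the urn, we have $d_k=j+2$, and at most $j$ row sums are zero. The pair is therefore regular, and the expected time until the next step is at most $(h+1)/n$. By Proposition 4,
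$$n\big(E\,\mathrm{IP}(b)-S(b)\big)\le C\sum_{j\le hn}\frac1{j+2}\Big(\frac{j+2}n\Big)^c\le C.$$
This proves the first statement. The same estimate shows that the steps $j\le\delta n$ contribute $O(\delta^c)$ in the limit, and that $n\varepsilon$ is bounded on the remaining steps.

For fixed $x$, the empirical law of $b(x)$ tends to $\nu_x$, and $\mathrm{rk}(x)/n\to\Lambda(0)-\Lambda(x)$. The time at which $k$ reaches zero has bounded second moment, and it tends to $\rho(0)$. For $x=\rho(-\theta)<\rho(0)$, the hypotheses of Proposition 5 hold in probability. Since $|dx|=\lambda(\rho(\theta))\,d\theta$, bounded convergence followed by $\delta\to0$ gives
$$n\big(E\,\mathrm{IP}(b)-S(b)\big)\to\int_0^\infty\beta(\theta)\,d\theta=\kappa(\nu).\qquad∎$$

### 4.3 Proof of Theorem 2

(Proof.) In this proof, constants do not depend on $h$. The equation $\Lambda(\rho(0))=h/2$ gives $h/2\le\rho(0)\le0.6h$ for large $h$. Hence $\rho'(y)\ge\rho'(0)\ge1-e^{-ch}$ for $y\ge0$, and $q(y,0)\le e^{-ch}$ for $y\le0$.

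On $y\ge0$, the substitution $t=\rho(y)$ turns $q(y,0)\,dy$ into $1+o(1)$ times the Gamma density of shape $h$. This density concentrates where $t/h\to1$, and there $q(y,\tau)/q(y,0)\to e^{-2\tau}$. A negative coordinate $y_i$ is confined to $[-y_{i+1},0]$, so it contributes a factor of at most $y_{i+1}e^{-ch}$. Tuples with a negative coordinate are therefore negligible for fixed $p$.

Since $\rho$ is convex, $q(y,\tau)\le q(y,0)e^{-\tau\rho'(y)}$. At least half of the $y_i$ are nonnegative. The integrand of $I_p$ is thus at most $e^{-\tau p\rho'(0)/2}$ times its value at $\tau=0$. It follows that
$$I_p\to\int_0^\infty e^{-2\tau p}\,d\tau=\frac1{2p}.$$

To sum over $p$, let $T$ be the symmetric operator with kernel $\mathbf 1\{y+y'\ge0\}$ on $L^2(q(y,0)\,dy)$. The equation for $\rho$ says that $T\rho'=\rho'$, so $\|T\|\le1$ by Schur's test. The estimates above show that its squared Hilbert–Schmidt norm is $1+o(1)$. Hence, for $p\ge3$,
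$$I_p\le\frac{2\,\mathrm{tr}\,T^p}{p\,\rho'(0)}\le\frac Cp.$$
By dominated convergence, $\kappa_h\to\sum_{p\text{ odd}}1/(2p^2)=\pi^2/16$. ∎

## 5 Conclusions

In the Poisson model with bounded row sums, the network flow relaxation misses the expected integer optimum by a term of exact order $1/n$. The coefficient is a sum of contributions from odd cycles, with loops counted as cycles of length one. Table 1 summarizes the results.

| Row sums | $E\,\mathrm{IP}-E\,\mathrm{LP}$ |
|---|---|
| arbitrary | the exact formula of Proposition 2 |
| at most $h$ | between $0$ and $C_h/n$ |
| at most $h$, with limiting law $\nu$ | $\kappa(\nu)/n+o(1/n)$ |
| all equal to a fixed $h$ | $\kappa_h/n+o(1/n)$, with $\kappa_h\to\pi^2/16$ |

Table 1: The expected integrality gap of [RB].

Theorem 2 lets $n$ grow before $h$, and we have not proved an estimate that is uniform in both. We have also not treated a fixed diagonal, upper bounds on the cells, or deterministic penalties. Each of these changes the rates in Mecke's formula, and would need a further argument.
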